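# A Short Proof of the Error Bounds for Closed-Form Learning of Sparse Changes in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the guarantees of DIFFEE, the closed-form estimator of Wang, Sekhon and Qi for a sparse difference between two precision matrices. Their main theorem was proved with a cone inequality for decomposable regularizers. We prove it in a few lines by projecting zero onto an interval. The constants improve from $(2,4,8)$ to $(2,2,2)$, which is sharp. The entrywise inequality behind the proof is due to Donoho. A second use of it replaces the covariance thresholding theorem cited in the original analysis, so the convergence rate also has a short, self-contained proof. We obtain the rate with the polynomial failure probability that the original argument supports, and show that the smaller probability printed in the original corollary is unattainable.

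## 1 Introduction

Studies of gene regulation and brain connectivity often ask which dependencies differ between two populations. Under a Gaussian model, we observe $n_c$ independent samples from $N_p(\mu_c,\Sigma_c^*)$ and $n_d$ from $N_p(\mu_d,\Sigma_d^*)$. With $\Omega_g^*=(\Sigma_g^*)^{-1}$ for $g\in\{c,d\}$, the target is the differential network [12]

$$\Delta^*=\Omega_d^*-\Omega_c^*. \tag{1.1}$$

Wang, Sekhon and Qi [1] introduced DIFFEE for sparse $\Delta^*$, building on the elementary estimators of Yang, Lozano and Ravikumar [2]. DIFFEE thresholds the two sample covariance matrices, inverts them, and thresholds the difference. The main theorem of [1] bounds the error of the last step in three norms. A corollary converts these bounds into a convergence rate.

The original analysis treats the two thresholding steps with different tools. The last step is handled in the framework of Negahban et al. [3], and the first by a theorem of Rothman, Levina and Zhu [5]. We handle both with one scalar inequality, which goes back to Donoho [4]. This gives the following results:

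- **Short proof:** The main theorem holds under its original hypotheses because projection onto an interval does not increase distances. (Section A.1)
- **Sharp constants:** The Frobenius bound improves by a factor of two and the $\ell_1$ bound by a factor of four. One example attains all three bounds. (Sections 2.5 and 3.1)
- **General norms:** The decomposable-norm version in the appendix of [1] also needs no cone, because the estimate lies exactly in the model subspace. (Section A.2)
- **Convergence rate:** The rate follows from the same inequality, a geometric series and a chi-square tail bound. Its printed probability needs a correction. (Sections 2.5 and 3.2)

## 2 Method

Cone arguments are designed for estimators whose coordinates interact. The coordinates of the DIFFEE program do not interact, which suggests a question: *can the analysis be carried out one entry at a time?* We recall the estimator and the earlier proofs, describe such an analysis, and then state its guarantees.

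*Notations:* For a matrix $A$, the norms $\|A\|_\infty$, $\|A\|_F$ and $\|A\|_1$ are entrywise. We write $|||A|||=\max_i\sum_j|A_{ij}|$ for the operator norm induced by $\ell_\infty$, which is submultiplicative. Expanding an entry of a product gives

$$\|AEC^T\|_\infty\le |||A|||\;\|E\|_\infty\;|||C|||. \tag{2.1}$$

Throughout, $p\ge2$ and $n=\min(n_c,n_d)\ge2$.

### 2.1 Background: The DIFFEE Estimator

Given a matrix $B$ and $\lambda\ge0$, consider the program

$$\operatorname*{argmin}_{\Delta}\|\Delta\|_1\quad\text{subject to}\quad\|\Delta-B\|_\infty\le\lambda. \tag{2.2}$$

We denote its solution by $S_\lambda(B)$. This is soft-thresholding, with entries $\operatorname{sign}(B_{ij})\max(|B_{ij}|-\lambda,0)$. The main theorem allows any center $B$, called the proxy backward mapping. The particular choice in DIFFEE is

$$B=[T_v(\widehat\Sigma_d)]^{-1}-[T_v(\widehat\Sigma_c)]^{-1}. \tag{2.3}$$

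Here $\widehat\Sigma_g$ is a sample covariance matrix, and $T_v$ soft-thresholds every entry at level $v$. Thus $T_v=S_v$.

### 2.2 Previous Proofs for Elementary and Thresholding Estimators

**Cone argument:** The proof in [1] follows [2, 3]. It splits the error into its parts on and off the true support, and bounds the second part by the first in $\ell_1$ norm. Hölder's inequality and a compatibility constant then give the Frobenius bound, from which the $\ell_1$ bound follows. The later KDiffNet extension [10] uses the same framework and keeps the Frobenius constant $4$.

**Entrywise arguments:** The closest earlier work is by Donoho [4]. In a sequence model with noise bounded by $\lambda$, he showed that soft-thresholding never exceeds the truth in magnitude, and that its squared error is at most $\sum_i\min(\theta_i^2,4\lambda^2)$. Our Lemma A.1 is the entrywise form of this result, and we do not claim the inequality as new. Yang et al. [2] also note that their estimator has no false positives.

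Belloni et al. [8, Theorem 2.10] analyze $\ell_1$ regularization of an initial estimate that is accurate in $\ell_\infty$. Fattahi and Gómez [9, Theorem 1] obtain the Frobenius constant $2$ for an $\ell_0$ analogue of Eq. (2.2), under a minimum signal condition.

**Covariance thresholding:** Operator norm bounds for thresholded covariance matrices are due to Bickel and Levina [6] and Rothman et al. [5]. Wainwright [11, Section 6.5] derives such bounds from entrywise control. Transferring them to the inverse is the strategy of [2]. The polarization step in our Lemma A.4 is taken from Ravikumar et al. [7].

### 2.3 Proposed Method: One Inequality Used Twice

**(1) Entrywise inequality:** We regard soft-thresholding as moving zero into a confidence interval. The truth already belongs to that interval, so the same projection leaves it fixed. Comparing the two projections shows that, whenever $\|B-A\|_\infty\le\lambda$,

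$$\big|[S_\lambda(B)]_{ij}-A_{ij}\big|\le\min\big(|A_{ij}|,\,2\lambda\big)\quad\text{for all }i,j. \tag{2.4}$$

**(2) Outer threshold:** Take $A=\Delta^*$. The error vanishes wherever $\Delta^*$ does and is at most $2\lambda$ elsewhere. This gives the main theorem.

**(3) Inner threshold:** Take $A=\Sigma_g^*$. Summing Eq. (2.4) along a row bounds the error in operator norm. This is enough to invert $T_v(\widehat\Sigma_g)$ and control Eq. (2.3).

### 2.4 Analysis of Proof Complexity

Table 1 lists what each proof uses.

Table 1: Ingredients of the original proof and of ours.

| Step | Proof in [1] | This paper |
|---|---|---|
| Main theorem | Subspace decomposition, cone inequality, Hölder's inequality, compatibility constant | Eq. (2.4) |
| Thresholded covariance, operator norm | Theorem cited from [5] | Eq. (2.4), summed over a row |
| Thresholded covariance, entrywise norm | Separate triangle inequality | Eq. (2.4) |
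| Inversion | Lower bound on the action of $T_v(\widehat\Sigma)$ | Geometric series |
| Sampling error | Lemma cited from [7] | Proved from a chi-square tail |

A reader who knows [4] could also reach the main theorem by solving Eq. (2.2) and checking the cases of the soft-thresholding formula. Our saving over that route is modest: the projection argument needs neither the formula nor a case distinction. The larger savings are over the published proofs for this estimator, since both the cone argument and the cited thresholding theorem disappear.

### 2.5 Statistical Guarantees of DIFFEE

We number the two results as in [1]. The first needs one structural condition.

**(C-Sparsity):** $\Delta^*$ has $k$ nonzero entries.

**Theorem 2.1.** *Assume (C-Sparsity). Let $B$ be any matrix and let $\lambda_n\ge\|\Delta^*-B\|_\infty$. Then Eq. (2.2) with $\lambda=\lambda_n$ has a unique solution $\widehat\Delta$. Its support is contained in that of $\Delta^*$, and*

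$$\|\widehat\Delta-\Delta^*\|_\infty\le2\lambda_n,\qquad
\|\widehat\Delta-\Delta^*\|_F\le2\sqrt{k}\,\lambda_n,\qquad
\|\widehat\Delta-\Delta^*\|_1\le2k\lambda_n. \tag{2.5}$$

*Proof.* Section A.1 contains the whole argument. □

The bounds in [1] are $2\lambda_n$, $4\sqrt k\lambda_n$ and $8k\lambda_n$, under the same hypotheses.

For the convergence rate, both groups $g\in\{c,d\}$ must satisfy two more conditions.

**(C-MinInf-$\Sigma$):** $|||\Omega_g^*|||\le\kappa_1$.

**(C-Sparse-$\Sigma$):** For some $0\le q<1$ and $c_0=c_0(p)$, we have $\max_i\sum_j|[\Sigma_g^*]_{ij}|^q\le c_0$, with the convention $0^0=0$. Also, for some $\kappa_2>0$, we have $\|\Sigma_g^*w\|_\infty\ge\kappa_2\|w\|_\infty$ for all $w$.

These are the conditions used in Eqs. (A.28)–(A.29) of [1]. The ratios displayed in its Section 2.5 interchange $\Sigma^*$ and $\Omega^*$, while [9, 10] orient them as we do. Let $\sigma$ be the largest diagonal entry of $\Sigma_c^*$ and $\Sigma_d^*$.

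**Corollary 2.2.** *Assume the three conditions above. Fix $\tau>2$ and $a\ge8\sigma\sqrt\tau$, and set*

$$c=4a^2\Big(\frac{2c_0}{\kappa_2}\Big)^{2/(1-q)},\qquad v=a\sqrt{\frac{\log p}{n}},\qquad\lambda_n=\frac{8\kappa_1}{\kappa_2}\,v.$$

*If $n>c\log p$, then with probability at least $1-4p^{2-\tau}$ the matrix $B$ in Eq. (2.3) exists, and $\widehat\Delta=S_{\lambda_n}(B)$ satisfies*

$$\begin{aligned}
\|\widehat\Delta-\Delta^*\|_\infty&\le\frac{16\kappa_1a}{\kappa_2}\sqrt{\frac{\log p}{n}},\\
\|\widehat\Delta-\Delta^*\|_F&\le\frac{16\kappa_1a}{\kappa_2}\sqrt{\frac{k\log p}{n}},\\
\|\widehat\Delta-\Delta^*\|_1&\le\frac{16\kappa_1a}{\kappa_2}\,k\sqrt{\frac{\log p}{n}}.
\end{aligned} \tag{2.6}$$

*Proof.* The argument is in Section A.4. □

The constants in the proof in [1] correspond to $a=16\sigma\sqrt{10\tau}$ and $n>a^2(13c_0/\kappa_2)^{2/(1-q)}\log p$. These choices satisfy our hypotheses. We do not need its assumption $p>\max(n_c,n_d)$.

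That proof has failure probability $4p^{2-\tau}$ for each group. The statement in [1] instead prints the failure probability $2C_1\exp(-C_2Kp\log(Kp))$, with $K$ undefined. We do not prove that version, because it is false (Section 3.2).

## 3 Examples

### 3.1 The Constants in Theorem 2.1 Are Sharp

Let $k\le p$, and let $D$ be diagonal with $k$ entries equal to $1$ and the rest $0$. Take $\Omega_c^*=I$, $\Omega_d^*=I+2\lambda_nD$ and $B=\lambda_nD$. The hypotheses of Theorem 2.1 hold. The zero matrix is feasible, so $\widehat\Delta=0$. The error is $-2\lambda_nD$, which for $k\ge1$ gives equality throughout Eq. (2.5).

### 3.2 The Printed Failure Probability Is Unattainable

We use Le Cam's two-point method. Take zero means, $n_c=n_d=n=p-1$ and $\Sigma_c^*=I$. Consider two models:

- Under $P_0$, let $\Sigma_d^*=I$, so that $\Delta_{11}^*=0$.
- Under $P_1$, let $\Sigma_d^*=\operatorname{diag}(2,1,\dots,1)$, so that $\Delta_{11}^*=-1/2$.

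Both satisfy the conditions with $q=0$, $c_0=1$, $\kappa_1=2$ and $\kappa_2=1/2$, in either orientation of the ratios. For fixed $a,c$ and large $p$, we have $n>c\log p$, and the claimed $\ell_\infty$ bound is below $1/4$.

For any estimator, let $G$ be the event that it is defined and $|\widehat\Delta_{11}|<1/4$. The bound fails outside $G$ under $P_0$, and it fails on $G$ under $P_1$. If $x_1,\dots,x_n$ are the first coordinates of the samples in group $d$, then

$$\frac{dP_1}{dP_0}=\prod_{\ell=1}^n\frac{e^{x_\ell^2/4}}{\sqrt2}\ge2^{-n/2}.$$

Hence either $P_0(G^c)\ge1/2$ or $P_1(G)\ge2^{-n/2-1}$. In one of the two models, the failure probability is therefore at least $2^{-(p+1)/2}$. For any fixed positive $C_1,C_2,K$, this exceeds $2C_1\exp(-C_2Kp\log(Kp))$ once $p$ is large.

## 4 Conclusion

Both thresholding steps of DIFFEE project zero onto intervals that contain the truth. This observation proves the main theorem with sharp constants. Together with a geometric series and a chi-square tail bound, it also proves the convergence rate.

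## A Appendix: Proofs

### A.1 Proof of Theorem 2.1

**Lemma A.1** (after Donoho [4]). *Eq. (2.2) has a unique solution $S_\lambda(B)$. If $\|B-A\|_\infty\le\lambda$, then Eq. (2.4) holds.*

*Proof.* The program separates over entries. Entry $(i,j)$ minimizes $|x|$ over $[B_{ij}-\lambda,B_{ij}+\lambda]$, so it equals $\pi(0)$, where $\pi$ is the nearest-point map onto this interval. By hypothesis, $\pi(A_{ij})=A_{ij}$. Since $\pi$ is $1$-Lipschitz and its range has length $2\lambda$,

$$\big|[S_\lambda(B)]_{ij}-A_{ij}\big|=|\pi(0)-\pi(A_{ij})|\le\min(|A_{ij}|,2\lambda).\qquad\square$$

*Proof of Theorem 2.1.* Apply the lemma with $A=\Delta^*$. The matrix $\widehat\Delta-\Delta^*$ vanishes outside the $k$ positions where $\Delta^*$ is nonzero, and each entry has magnitude at most $2\lambda_n$. This gives the support claim and all three bounds. □

### A.2 The Version for Decomposable Norms

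The appendix of [1] states a more general result, which we include for completeness. Nothing else in this paper depends on it.

Let $\mathcal R$ be a norm on a Euclidean space, with dual norm $\mathcal R^*$. Let $\mathcal M$ be a nonzero subspace such that

$$\mathcal R(u+w)=\mathcal R(u)+\mathcal R(w)\qquad(u\in\mathcal M,\ w\in\mathcal M^\perp). \tag{A.1}$$

Put $\Psi=\sup_{u\in\mathcal M\setminus\{0\}}\mathcal R(u)/\|u\|_2$. This is the setting of [1], where $\bar{\mathcal M}$ is defined as the closure of $\mathcal M$ and so equals $\mathcal M$. We do not treat the strictly larger subspaces $\bar{\mathcal M}$ allowed in [3].

**Theorem A.2.** *Suppose $\theta^*\in\mathcal M$ and $\mathcal R^*(\theta^*-b)\le\lambda$. Let $\widehat\theta$ minimize $\mathcal R(\theta)$ subject to $\mathcal R^*(\theta-b)\le\lambda$. Then $\widehat\theta\in\mathcal M$, and $\delta=\widehat\theta-\theta^*$ satisfies*

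$$\mathcal R^*(\delta)\le2\lambda,\qquad\|\delta\|_2\le2\lambda\Psi,\qquad\mathcal R(\delta)\le2\lambda\Psi^2.$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal M$. For every $u$,

$$\begin{aligned}
\langle\Pi\widehat\theta-b,u\rangle&=\langle\widehat\theta-b,\Pi u\rangle+\langle\theta^*-b,u-\Pi u\rangle\\
&\le\lambda\mathcal R(\Pi u)+\lambda\mathcal R(u-\Pi u)=\lambda\mathcal R(u).
\end{aligned}$$

Thus $\Pi\widehat\theta$ is feasible. By Eq. (A.1), $\mathcal R(\widehat\theta)=\mathcal R(\Pi\widehat\theta)+\mathcal R(\widehat\theta-\Pi\widehat\theta)$, so minimality forces $\widehat\theta=\Pi\widehat\theta$.

Now $\delta\in\mathcal M$, so $\mathcal R(\delta)\le\Psi\|\delta\|_2$. Both $\widehat\theta$ and $\theta^*$ are feasible, so $\mathcal R^*(\delta)\le2\lambda$. Therefore $\|\delta\|_2^2\le\mathcal R^*(\delta)\mathcal R(\delta)\le2\lambda\Psi\|\delta\|_2$, and the other two bounds follow. □

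### A.3 Useful Lemmas

**Lemma A.3.** *Let $\Sigma$ be symmetric with inverse $\Omega$. Suppose $|||\Omega|||\le\kappa$ and $\max_i\sum_j|\Sigma_{ij}|^q\le c_0$, where $0\le q<1$. Suppose also that $\|\widehat\Sigma-\Sigma\|_\infty\le v$ and*

$$\kappa c_0(2v)^{1-q}\le\tfrac12. \tag{A.2}$$

*Then $T_v(\widehat\Sigma)$ is invertible and $\|[T_v(\widehat\Sigma)]^{-1}-\Omega\|_\infty\le4\kappa^2v$.*

*Proof.* Put $E=T_v(\widehat\Sigma)-\Sigma$. Since $T_v=S_v$, Lemma A.1 gives

$$|E_{ij}|\le\min(|\Sigma_{ij}|,2v)\le|\Sigma_{ij}|^q(2v)^{1-q}.$$

Hence $\|E\|_\infty\le2v$, and summing over a row gives $|||\Omega E|||\le1/2$. By the geometric series, $N=(I+\Omega E)^{-1}$ exists and $|||N|||\le2$.

The matrix $T_v(\widehat\Sigma)=\Sigma(I+\Omega E)$ therefore has inverse $N\Omega$, and

$$N\Omega-\Omega=-N\Omega E\Omega.$$

As $\Omega$ is symmetric, Eq. (2.1) bounds every entry of the right side by $2\kappa\cdot2v\cdot\kappa$. □

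The next lemma covers each usual definition of the sample covariance of $r$ observations. One may center at the sample mean and divide by $r$ or $r-1$, or center at a known mean and divide by $r$.

**Lemma A.4.** *Let $\widehat\Sigma$ be the sample covariance of $r\ge2$ independent draws from $N_p(\mu,\Sigma)$, where $\Sigma\succ0$ and $\max_i\Sigma_{ii}\le\sigma$. For $0<t\le1$,*

$$\mathbb P\big(\|\widehat\Sigma-\Sigma\|_\infty>t\sigma\big)\le2p^2e^{-rt^2/64}.$$

*Proof.* We use the standard bound $\mathbb P(|\chi_m^2/m-1|\ge s)\le2e^{-ms^2/8}$ for $0<s<1$ [11, Example 2.11]. We may assume $t\ge2/r$, since otherwise the claimed bound exceeds $1$.

For fixed $w\ne0$, the ratio $w^T\widehat\Sigma w/w^T\Sigma w$ has the law of $\chi_m^2/m'$, for integers $r-1\le m\le m'\le r$. Also $|\chi_m^2/m'-1|\le|\chi_m^2/m-1|+1/r$. Put $D=\widehat\Sigma-\Sigma$. Taking $s=t/2$ and using $m\ge r/2$, we find that

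$$|w^TDw|\le t\,w^T\Sigma w \tag{A.3}$$

fails with probability at most $2e^{-rt^2/64}$.

Take a union bound over the $p^2$ vectors $e_i$ and $w_\pm=e_i\pm e_j$ with $i<j$. If Eq. (A.3) holds for all of them, then $|D_{ii}|\le t\sigma$ and

$$4|D_{ij}|=|w_+^TDw_+-w_-^TDw_-|\le2t(\Sigma_{ii}+\Sigma_{jj})\le4t\sigma.\qquad\square$$

### A.4 Proof of Corollary 2.2

*Proof.* Let $\kappa=\max_g|||\Omega_g^*|||$. Condition (C-MinInf-$\Sigma$) gives $\kappa\le\kappa_1$. Substituting $w=\Omega_g^*x$ in (C-Sparse-$\Sigma$) gives $\kappa\le1/\kappa_2$. The assumption $n>c\log p$ is equivalent to $(2v)^{1-q}<\kappa_2/(2c_0)$, so Eq. (A.2) holds.

Every entry of $\Sigma_g^*$ has magnitude at most $\sigma$, so $1=(\Omega_g^*\Sigma_g^*)_{11}\le\kappa\sigma$. Also $\sigma^q\le c_0$. Hence

$$(2v/\sigma)^{1-q}\le\kappa c_0(2v)^{1-q}\le\tfrac12,$$

and $t=v/\sigma$ is less than $1$. The choice of $a$ gives $nt^2/64\ge\tau\log p$. By Lemma A.4, with probability at least $1-4p^{2-\tau}$, both groups satisfy $\|\widehat\Sigma_g-\Sigma_g^*\|_\infty\le v$.

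On this event, Lemma A.3 shows that $B$ exists and

$$\|B-\Delta^*\|_\infty\le8\kappa^2v\le\frac{8\kappa_1}{\kappa_2}v=\lambda_n.$$

Theorem 2.1 now gives Eq. (2.6). □
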